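# Probabilistic Conformal Prediction with Many Balls: Sharp Bounds on Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic conformal prediction (PCP) returns a union of $M$ balls with a common radius, centred at draws from a generative model. Plassier et al. (2024) reported that adding balls worsens its conditional coverage under heteroscedasticity. We ask when this happens and how large the loss can be, in a location-scale model with an exact generator. For standard Gaussian noise, $M$ balls never do worse than one in dimensions one and two, and this fails in every higher dimension. In the high-dimensional limit, every additional ball does harm. The harm is nevertheless bounded uniformly in $M$. For Gaussian or Student noise with any scatter matrix, and balls of any norm, PCP at noise scale $\sigma(x)$ covers at least as evenly as Mahalanobis split conformal prediction at noise scale $\sigma(x)^2$. The exponent $2$ is optimal. This comparison holds for every calibration size, level and convex measure of coverage error. Its proof uses the Gaussian correlation inequality.

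## 1 Introduction

Split conformal prediction turns a score into a prediction set with guaranteed marginal coverage. PCP (Wang et al., 2023) builds the score from a sampler for $Y\in\mathbb R^q$ given $X$. For each calibration pair $(X_k,Y_k)$, $k\le n$, it draws $\hat Y_{k,1},\dots,\hat Y_{k,M}$ at $X_k$ and computes $\lambda_k=\min_i\|Y_k-\hat Y_{k,i}\|$. Let $\lambda_{(\ell)}$ be the $\ell$-th smallest score, where $\ell=\lceil(1-\alpha)(n+1)\rceil$. Using new draws at the test input, PCP outputs

$$
\mathcal C_\alpha(X_{n+1})=\bigcup_{i=1}^M \mathrm B\big(\hat Y_{n+1,i},\lambda_{(\ell)}\big).
$$

The radius does not depend on the input. Hence the conditional coverage

$$
c_M(x)=\mathbb P\big(Y_{n+1}\in\mathcal C_\alpha(X_{n+1})\mid X_{n+1}=x\big)
$$

is too low where the noise is large and too high where it is small, even with a perfect sampler.

This defect led Plassier et al. (2024) to their method CP², which adapts the radius to $x$. They also reported, as an empirical finding, that the defect grows with the number of balls. Their theorems concern the corrected method and leave this finding unexplained. We ask: *do more balls make the conditional coverage of PCP worse, and by how much at most?*

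**Related work.** Several methods remove the dependence of the score on $x$ by estimating its conditional quantile or distribution (Plassier et al., 2024, 2025; Dheur et al., 2025; Laplante, 2026). Dewolf et al. (2023) explain the role of pivotal scores in heteroscedastic models. Yang et al. (2026) and Zheng and Zhu (2026) study how the number of draws affects the size of the sets. We know of no theorem on how it affects the conditional coverage of PCP.

General analyses relate the coverage error to the variation of the law of the score with $x$ (Laplante, 2026; Min et al., 2026). For PCP, bounding this variation by data processing over the $M+1$ noise vectors costs a factor $\sqrt{M+1}$. General anti-concentration bounds for extremes of $M$ Gaussian variables still carry a factor $\sqrt{\log M}$ (Chernozhukov et al., 2015). Our bound has the factor $2$.

We compare scores in the classical dispersive order (Lewis and Thompson, 1981; Lehmann, 1988). We pass to finite samples by the coupling that Doksum (1969) used for rank tests. The main external tool is the theorem of Royen (2014).

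Our **contributions** are as follows.

- For standard Gaussian noise, we show that one ball is always the worst choice if and only if $q\le2$; see Theorem 3.1.
- We bound the conditional coverage error in finite samples, uniformly in $M$, by that of the residual score under squared heteroscedasticity; see Theorem 3.2 and Corollary 3.3.
- We prove the reported deterioration in high dimension and show that the preceding bound is sharp; see Theorem 3.4. Theorem 3.5 treats general log-concave noise.

## 2 The heteroscedastic framework

The data are i.i.d., and we assume $\ell\le n$, so that the radius is finite. To isolate the effect of $M$, we take the generator to be correct.

**H1.** $Y=m(X)+\sigma(X)\varepsilon$, where $\sigma>0$ and $\varepsilon$ is independent of $X$ with density $f$ on $\mathbb R^q$. At input $x$, the generator returns independent draws from the law of $m(x)+\sigma(x)\varepsilon$.

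The analysis has three ingredients.

**1. The coverage function.** Let $D>0$ have a continuous law. Let $D^{(1)},\dots,D^{(n+1)}$ be independent copies of $D$, independent of the inputs, and set

$$
c[D,\sigma](x)=\mathbb P\Big(\sigma(x)D^{(n+1)}\le \text{the $\ell$-th smallest of }\ \sigma(X_k)D^{(k)},\ k\le n\Big).
$$

Under H1,

$$
c_M=c[D_M,\sigma],\qquad D_M=\min_{1\le i\le M}\|\varepsilon_0-\varepsilon_i\|,
$$

where the $\varepsilon_i$ are independent copies of $\varepsilon$. We write $F_M$ for the distribution function of $D_M$, and $|\cdot|$ for the Euclidean norm.

Three properties follow directly from the definition:

- $\mathbb E\,c[D,\sigma](X)=\ell/(n+1)$.
- $c[bD^a,\sigma^a]=c[D,\sigma]$ for all $a,b>0$.
- $c[D,\sigma](x)$ converges when $D$ converges in law to a continuous law on $(0,\infty)$.

**2. An order on coverage functions.** We write $c\preceq\tilde c$, and say that $c$ is *at least as even* as $\tilde c$, if

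$$
\mathbb E\,\psi(c(X))\le\mathbb E\,\psi(\tilde c(X))\quad\text{for every continuous convex }\psi\text{ on }[0,1].
$$

This compares at once the mean absolute and mean squared coverage errors, the mean undercoverage, and the essential infimum of the coverage.

**3. The sensitivity of a score.** Call $D$ *regular* if its distribution function $F_D$ is continuous, and has a continuous positive derivative where $0<F_D<1$. Its *sensitivity* is

$$
J_D(u)=rF_D'(r)\quad\text{at }r=F_D^{-1}(u),\qquad 0<u<1.
$$

This is the coverage lost per unit increase of $\log\sigma$, at a fixed radius with coverage $u$. Note that $J_{bD^a}=J_D/a$.

**Lemma 2.1.** *Let $D$ and $\tilde D$ be regular.*

*(i) If $J_D\le aJ_{\tilde D}$ for some $a>0$, then $c[D,\sigma]\preceq c[\tilde D,\sigma^a]$ for all $n$, $\alpha$, $\sigma$ and all laws of $X$.*

*Suppose in addition that both densities are positive on $(0,\infty)$.*

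*(ii) If $J_D<J_{\tilde D}$ on $(0,1)$ and $\sigma(X)$ is not almost surely constant, then $\operatorname{Var}c[D,\sigma](X)<\operatorname{Var}c[\tilde D,\sigma](X)$.*

*(iii) If $J_D(1-\alpha)<J_{\tilde D}(1-\alpha)$, the same strict inequality holds for some two-point law of $\sigma(X)$ and all large $n$.*

The proof is in Appendix A.1. In this model the multiplicative version of CP²-PCP has constant conditional coverage, because $\sigma(x)$ cancels from its score. The results below therefore measure what that correction gains.

## 3 Theoretical Guarantees

We first compare $M$ balls with one. For Gaussian noise, $D_1$ has the law of $\sqrt2\,\|\varepsilon\|$. So $c_1$ is also the coverage function of ordinary split conformal prediction with the score $\|y-m(x)\|$.

**Theorem 3.1.** *Assume H1, with $\varepsilon\sim\mathcal N(0,I_q)$ and Euclidean balls.*

*(a) If $q\le2$, then $c_M\preceq c_1$ for all $M$, $n$, $\alpha$, $\sigma$ and all laws of $X$.*

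*(b) If $q\ge3$ and $M\ge2$, then $\operatorname{Var}c_M(X)>\operatorname{Var}c_1(X)$ for some $n$, some $\alpha$ and some law of $\sigma(X)$.*

The proof is in Appendix A.2. The example in (b) uses a low coverage level. Theorem 3.4 shows that the same inequality holds at any given level once $q$ is large.

Our main result limits the deterioration in every dimension.

**H2.** For some positive definite $\Sigma$, we have $f(y)\propto\exp\{-V(|\Sigma^{-1/2}y|)\}$, where $V:[0,\infty)\to\mathbb R$ is continuous and non-decreasing, and $t\mapsto V(e^t)$ is convex. In addition, one of the following holds:

- (a) $\|y\|=|\Sigma^{-1/2}y|$;
- (b) $\varepsilon$ is Gaussian or multivariate Student, and $\|\cdot\|$ is any norm.

Let $R=|\Sigma^{-1/2}\varepsilon|$. Then $c[R,\sigma]$ is the coverage function of split conformal prediction with the Mahalanobis score $|\Sigma^{-1/2}(y-m(x))|$.

**Theorem 3.2.** *Assume H1–H2. For every $M\ge1$ we have $J_{D_M}\le2J_R$. Consequently, for all $n$, $\alpha$, $\sigma$ and all laws of $X$,*

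$$
c_M\preceq c[R,\sigma^2].
$$

The proof is in Appendix A.3. For standard Gaussian noise and Euclidean balls, the theorem says that any number of balls at scale $\sigma$ does at least as well as one ball at scale $\sigma^2$. It also gives a guarantee at each input.

**Corollary 3.3.** *Assume H1–H2, and let $\kappa\ge1$. If $\sigma(x)\le\kappa\,\sigma(X)$ almost surely, then for all $M$ and $n$,*

$$
c_M(x)\ge F_R\big(\kappa^{-2}F_R^{-1}(1-\alpha)\big).
$$

*The same bound holds, with $R\sim\chi_q$, in the model $Y\mid X\sim\mathcal N(m(X),\Sigma(X))$ with an exact generator and Euclidean balls, provided that $\Sigma(x)$ is positive definite and $\kappa^2\Sigma(X)-\Sigma(x)$ is almost surely positive semidefinite.*

We now let the dimension grow. Let $G,G_0,G_1,\dots$ be independent standard normal variables. Fix $n$, $\alpha$ and a function $s$ such that $s(X)$ is not almost surely constant. Define

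$$
\Lambda_M=\tfrac12G_0+\tfrac{\sqrt3}{2}\min_{1\le i\le M}G_i,\qquad \bar c_M=c[e^{\Lambda_M},e^s].
$$

In particular, $\bar c_1=c[e^G,e^s]$.

**Theorem 3.4.** *Assume H1, with $\varepsilon\sim\mathcal N(0,I_q)$, Euclidean balls and $\sigma=\exp(s/\sqrt{2q})$. The following hold, with pointwise limits.*

*(a) $\lim_{q\to\infty}c_M=\bar c_M$. Moreover $\bar c_1\preceq\bar c_2\preceq\cdots$, and $\operatorname{Var}\bar c_M(X)$ is strictly increasing in $M$.*

*(b) $\lim_{M\to\infty}\lim_{q\to\infty}c_M=c[e^G,e^{2s}]$. Hence, whatever $n$ and $\alpha$ are, the exponent $2$ in Theorem 3.2 cannot be lowered.*

*(c) $\lim_{q\to\infty}\lim_{M\to\infty}c_M=c[e^G,e^{s}]$.*

The proof is in Appendix A.4. The formula for $\Lambda_M$ explains the deterioration. With one ball, three quarters of the variance of the limiting log-score is due to the random centre, and this noise masks differences in $\sigma$. Taking the minimum over many centres removes it, which halves the standard deviation. Part (c) shows that the loss disappears again for sufficiently large $M$, so in high dimension it is greatest at an intermediate number of balls.

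Correlated outputs cause a second kind of loss. Take Gaussian noise with $\Sigma=\operatorname{diag}(1,q^{-2},\dots,q^{-2})$, Euclidean balls and $\sigma$ as in Theorem 3.4. As $q\to\infty$, $D_1$ tends in law to $\sqrt2|G|$ and $\sigma\to1$, so $c_1$ becomes constant. But $\lim_Mc_M$ does not depend on $\Sigma$, by (9) below, so part (c) still applies. This is why Theorem 3.2 uses the Mahalanobis score as its benchmark.

Finally, a bound that is uniform in $M$ survives without any symmetry.

**Theorem 3.5.** *Assume H1, with $f$ log-concave and any norm.*

*(a) If $\kappa\ge1$ and $\sigma(x)\le\kappa\,\sigma(X)$ almost surely, then $c_M(x)\ge(1-\alpha)\kappa^{-q}$ for every $M$. As a bound uniform in $M$ and $f$, this is sharp up to a factor depending only on $n$ and $\alpha$.*

*(b) If $q=1$, then $\lim_{M\to\infty}c_M\preceq c_1$.*

The proof is in Appendix A.5.

## 4 Conclusion

The deterioration reported by Plassier et al. (2024) occurs even with a perfect generator. For standard Gaussian noise it depends on the dimension: it is absent in dimensions one and two, and it appears at every level in high dimension. It never exceeds the effect of squaring the noise scale.

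We have assumed an exact generator, and we have not treated multimodal laws whose shape varies with $x$. Theorem 3.1(a) compares each $M$ with $M=1$ and does not assert monotonicity in $M$. Locating the worst $M$ for given $q$ and $\alpha$ remains open.

## A Proofs and Calculations

Throughout, $\mathrm B$ is the unit ball of $\|\cdot\|$, and

$$
p(y,r)=\mathbb P(\|y-\varepsilon\|\le r),\qquad\text{so that}\qquad F_M(r)=1-\mathbb E\big[(1-p(\varepsilon_0,r))^M\big].
$$

If $f$ is bounded, continuous and positive, differentiation under the expectation shows that $F_M'$ is continuous and positive on $(0,\infty)$.

### A.1 Proof of Lemma 2.1

**(i)** Replacing $(D,\sigma)$ by $(D^a,\sigma^a)$, we may assume $a=1$. Write $c,\tilde c$ for the two coverage functions, and let $\xi=\log F_D^{-1}$ and $\tilde\xi=\log F_{\tilde D}^{-1}$. Since $\xi'=1/J_D\ge1/J_{\tilde D}=\tilde\xi'$, every increment of $\xi$ is at least the corresponding increment of $\tilde\xi$.

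For $k\le n+1$, take independent uniform variables $U_k$ and put

$$
s_k=\log\sigma(X_k),\qquad Z_k=s_k+\xi(U_k),\qquad \tilde Z_k=s_k+\tilde\xi(U_k).
$$

Then

$$
s_k<s_j\ \text{ and }\ Z_k<Z_j\quad\Longrightarrow\quad \tilde Z_k<\tilde Z_j. \tag{1}
$$

This is clear if $U_k\le U_j$. Otherwise it follows from $\tilde\xi(U_k)-\tilde\xi(U_j)\le\xi(U_k)-\xi(U_j)<s_j-s_k$.

Let $I$ and $\tilde I$ index the $\ell$ smallest $Z_k$ and $\tilde Z_k$. Fix a lower half-line $\mathsf H$, open or closed, and call $k$ *low* if $s_k\in\mathsf H$. If $I$ contained more low indices than $\tilde I$, there would be a low $k\in I\setminus\tilde I$ and a non-low $j\in\tilde I\setminus I$. This contradicts (1).

Since $c(X_{n+1})=\mathbb P(n+1\in I\mid X_{n+1})$, and likewise for $\tilde c$, exchangeability gives

$$
\mathbb E\big[(\tilde c-c)(X)\,\mathbf 1\{\log\sigma(X)\in\mathsf H\}\big]\ge0,\qquad \mathbb E\big[(\tilde c-c)(X)\big]=0. \tag{2}
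$$

Let $\psi$ be convex and $C^1$ on $[0,1]$. Then $\psi'(c)$ is a bounded non-increasing function of $\log\sigma$, hence a constant plus a positive mixture of indicators of lower half-lines. By convexity and (2),

$$
\mathbb E\,\psi(\tilde c)-\mathbb E\,\psi(c)\ge\mathbb E[\psi'(c)(\tilde c-c)]\ge0.
$$

A general $\psi$ follows by uniform approximation.

**(ii)** The last inequality, with $\psi(u)=u^2$, gives $\mathbb E\tilde c^2-\mathbb Ec^2\ge\mathbb E(\tilde c-c)^2$. It therefore suffices to make the inequality in (2) strict.

Choose $\mathsf H$ of probability strictly between $0$ and $1$. Condition on inputs for which index $1$ is low and index $2$ is not. With positive probability,

$$
\tilde\xi(U_1)-\tilde\xi(U_2)<s_2-s_1<\xi(U_1)-\xi(U_2).
$$

Both $\xi$ and $\tilde\xi$ map onto $\mathbb R$. So, with positive probability, $\ell-1$ of the other indices lie below these two in both rankings, and the rest lie above. Then $\tilde I$ has one more low index than $I$.

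**(iii)** Let $\sigma(X)=e^{\pm\delta}$ with equal probabilities. As $n\to\infty$, the calibrated radius converges to the unique $r$ with $F_D(re^\delta)+F_D(re^{-\delta})=2(1-\alpha)$. The two values of $c$ thus converge to $1-\alpha\pm\eta$, where

$$
\int_{1-\alpha-\eta}^{1-\alpha+\eta}\frac{\mathrm du}{J_D(u)}=2\delta.
$$

Define $\tilde\eta$ in the same way. For small $\delta$, continuity of the sensitivities gives $\eta<\tilde\eta$. The limiting variances are $\eta^2$ and $\tilde\eta^2$. ∎

### A.2 Proof of Theorem 3.1

By Lemma 2.1, it suffices to show that $J_{D_M}\le J_{D_1}$ for $q\le2$, and that this fails at some level for $q\ge3$ and $M\ge2$.

**Step 1: Dimension one.** The vector $(\varepsilon_i-\varepsilon_0)_{1\le i\le M}$ is Gaussian with precision matrix $P=I-\mathbf 1\mathbf 1^\top/(M+1)$. Write its coordinates as $e_i(r+v_i)$, with signs $e_i$ and $v_i\ge0$. By symmetry in the index of the nearest point,

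$$
F_M'(r)\propto\sum_{e\in\{\pm1\}^M}\int_{\{0\}\times\mathbb R_+^{M-1}}\exp\Big\{-\frac{r^2}{2}e^\top Pe-r\sum_iv_ie_i(Pe)_i-\frac12\sum_{i,j}P_{ij}e_ie_jv_iv_j\Big\}\,\mathrm dv.
$$

We have $e_i(Pe)_i=1-e_i\sum_je_j/(M+1)>0$. Each integrand is therefore log-convex as a function of $r^2$. By Hölder's inequality, so is $F_M'$.

Fix $r$ and put $u=F_M(r)$. Let $d$ be the half-normal density that gives mass $u$ to $(0,r)$. By scale invariance, $J_{D_1}(u)=rd(r)$. The densities $F_M'$ and $d$ have the same mass on each side of $r$, so $F_M'\le d$ at some point on each side. Since $\log(F_M'/d)$ is convex in the square of its argument, $F_M'(r)\le d(r)$. Thus $J_{D_M}(u)\le J_{D_1}(u)$.

**Step 2: Dimension two, a Poisson representation.** Put $S(t)=\mathbb P(D_M^2/2>t)$. The variable $D_1^2$ is exponential, so $J_{D_1}(u)=-2(1-u)\log(1-u)$. We must prove

$$
-tS'(t)/S(t)\le-\log S(t). \tag{3}
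$$

Fix $t>0$. Let $K$ and $N_z$ be independent Poisson variables with means $t$ and $z$. Let $\Gamma_j$ denote an independent sum of $j$ standard exponential variables, with $\Gamma_0=0$, and put $T=\Gamma_K$.

The variable $\zeta=|\varepsilon_0|^2/2$ is standard exponential. Given $\zeta=z$, the variables $|\varepsilon_i-\varepsilon_0|^2/2$ are independent with the law of $\Gamma_{1+N_z}$. This is the Poisson mixture formula for the noncentral chi-square law. Moreover,

$$
\mathbb P(\Gamma_{1+N_z}>t)=\mathbb P(N_z\ge K)=\mathbb P(T\le z)=:Q(z).
$$

Let $T_1,\dots,T_M$ be independent copies of $T$, and $T^*=\max_iT_i$. Define

$$
w(z)=e^{-z}Q(z)^{M-1},\qquad a_j=\int_0^\infty w(z)\,\mathbb P(N_z-K=j)\,\mathrm dz,\quad j\ge0.
$$

Since $\partial_tQ(z)=-\mathbb P(N_z=K)$, we obtain

$$
S=\int_0^\infty e^{-z}Q(z)^M\,\mathrm dz=\mathbb Ee^{-T^*}=\sum_{j\ge0}a_j,\qquad S'=-Ma_0.
$$

The compound Poisson variable $T$ satisfies

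$$
\mathbb Ee^{-\lambda T}=e^{-t\lambda/(1+\lambda)},\qquad \mathbb E[T\psi(T)]=t\,\mathbb E\,\psi(\Gamma_{K+2})\quad(\psi\ge0).
$$

At $z$, the variable $\Gamma_{K+2}$ has density $\mathbb P(N_z-K=1)$ and distribution function $\mathbb P(N_z-K\ge2)$. The only atom of $T$ is at zero. Hence

$$
\begin{aligned}
\mathbb E[T^*e^{-T^*}]&=M\,\mathbb E[Tw(T)]=Mt\,a_1,\\
\mathbb E[T_1e^{-T^*}]&=\int_0^\infty w(z)\,\mathbb E[T\mathbf 1\{T\le z\}]\,\mathrm dz=t\sum_{j\ge2}a_j.
\end{aligned}\tag{4}
$$

**Step 3: The sequence $(a_j)$ is log-concave.** The sequence $\beta_k=\mathbb P(K\le k)$ is log-concave, and $e^zQ(z)=\sum_k\beta_kz^k/k!$. The logarithmic derivative of this series is the mean of the non-increasing sequence $\beta_{k+1}/\beta_k$ under weights proportional to $\beta_kz^k/k!$. These weights increase stochastically with $z$. So $Q$ is log-concave, and therefore so is $w$.

For any integrable log-concave function $v$ on $[0,\infty)$, the sequence $\frac1{k!}\int_0^\infty z^kv(z)\,\mathrm dz$ is log-concave (Karlin et al., 1961). Taking $v(z)=e^{-z}w(z)$ shows that $b_k=\int_0^\infty w(z)\mathbb P(N_z=k)\,\mathrm dz$ is log-concave. Finally, $a_j=\sum_k\mathbb P(K=k)\,b_{j+k}$ is a convolution of log-concave sequences on $\mathbb Z$, so it is log-concave.

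**Step 4: Proof of (3).** By Step 3, $a_0a_{j+1}\le a_1a_j$ for $j\ge1$. Summing over $j\ge1$ gives

$$
\lambda\sum_{j\ge2}a_j\le a_1,\qquad\text{where }\lambda=\frac{a_0}{S-a_0}.
$$

Let $\mathbb E^*$ be expectation under the probability measure with density $e^{-T^*}/S$. By (4), the last inequality says that $\mathbb E^*[T^*-\lambda\sum_iT_i]\ge0$. Since $\lambda/(1+\lambda)=a_0/S$, Jensen's inequality yields

$$
e^{tS'/S}=e^{-Mta_0/S}=\mathbb Ee^{-\lambda\sum_iT_i}=S\,\mathbb E^*e^{T^*-\lambda\sum_iT_i}\ge S.
$$

This is (3).

**Step 5: Dimensions $q\ge3$.** We have $F_1'(r)=qC_qr^{q-1}e^{-r^2/4}$ for a constant $C_q>0$, and

$$
F_M'(r)=MF_1'(r)\,\mathbb E\big[(1-p(\varepsilon_0,r))^{M-1}\,\big|\,|\varepsilon_0-\varepsilon_1|=r\big].
$$

Since $\sup_yp(y,r)=O(r^q)$, the last factor is $1+O(r^3)$. As $r\to0$, it follows that $F_M(r)\sim MC_qr^q$ and

$$
\frac{rF_M'(r)}{F_M(r)}=q-\frac{q}{2(q+2)}r^2+O(r^3).
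$$

Consequently,

$$
\frac{J_{D_M}(u)}u=q-\frac{q}{2(q+2)}\Big(\frac u{MC_q}\Big)^{2/q}+o(u^{2/q}).
$$

For $M\ge2$ this exceeds $J_{D_1}(u)/u$ when $u$ is small. ∎

### A.3 Proof of Theorem 3.2 and Corollary 3.3

We use three published results. Here "symmetric" means symmetric about the origin.

- **Anderson (1955).** If $f$ is an even density with convex superlevel sets and $\mathsf K$ is symmetric and convex, then $t\mapsto\int_{\mathsf K+ty}f$ is non-increasing on $[0,\infty)$ for every $y$.
- **Borell (1975).** If $\Pi$ has a density $f$ on $\mathbb R^q$ with $f^{-1/q}$ convex, then $\Pi((1-t)\mathsf K+t\mathsf L)\ge\min\{\Pi(\mathsf K),\Pi(\mathsf L)\}$ for convex bodies $\mathsf K,\mathsf L$ and $t\in[0,1]$.
- **Royen (2014).** Let $Z,Z_\rho$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. If $\mathsf K,\mathsf L$ are closed, symmetric and convex, then $\rho\mapsto\mathbb P(Z\in\mathsf K,Z_\rho\in\mathsf L)$ is non-decreasing on $[0,1]$.

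The third statement is the monotone form of the Gaussian correlation inequality. Royen's argument proves it for finite intersections of symmetric slabs (see Latała and Matlak, 2017), and general sets are decreasing limits of these.

After a linear change of variables we may assume $\Sigma=I$. Fix $r>0$ and put

$$
h(y)=1-(1-p(y,r))^M,\qquad g(y)=M(1-p(y,r))^{M-1},
$$

so that $F_M(r)=\mathbb Eh(\varepsilon)$. We shall prove

$$
rF_M'(r)\ \le\ -2\,\mathbb E[\varepsilon\cdot\nabla h(\varepsilon)]\ \le\ 2J_R(F_M(r)). \tag{5}
$$

Together with Lemma 2.1(i), this gives the theorem. The first inequality says that shrinking all the balls costs at most twice as much coverage as dilating the test noise alone.

**Step 1: Boundary formulas.** Let $\mathbf n(w)$ be the outer unit normal of $r\mathrm B$, defined almost everywhere on its boundary. Let $\omega$ be the surface measure multiplied by $w\cdot\mathbf n(w)$, and put $\nu(w)=\mathbf n(w)/(w\cdot\mathbf n(w))$. Then $\nu$ is bounded and $w\cdot\nu(w)=1$. Differentiating $p(y,r)=\int_{r\mathrm B}f(y-w)\,\mathrm dw$ gives

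$$
r\,\partial_rp=\int f(y-w)\,\omega(\mathrm dw),\qquad \nabla_yp=-\int f(y-w)\,\nu(w)\,\omega(\mathrm dw). \tag{6}
$$

Set $\mu(\mathrm dy,\mathrm dw)=f(y)f(y-w)\,\mathrm dy\,\omega(\mathrm dw)$. The function $(1+|y|)f(y)$ is bounded, since $f$ is a bounded, radially non-increasing density. Hence $1+|y|$ is $\mu$-integrable. By (6),

$$
rF_M'(r)=\int g(y)\,\mathrm d\mu,\qquad -\mathbb E[\varepsilon\cdot\nabla h(\varepsilon)]=\int g(y)\,y\cdot\nu(w)\,\mathrm d\mu.
$$

The first inequality in (5) is therefore equivalent to

$$
\int g(y)\,(y-w/2)\cdot\nu(w)\,\mathrm d\mu\ge0. \tag{7}
$$

**Step 2: Proof of (7) under H2(a).** Here $\nu(w)=w/r^2$. With $y'=y-w$, we have $(y-w/2)\cdot w=(|y|^2-|y'|^2)/2$. The measure $\mu$ is invariant under $(y,w)\mapsto(y',-w)$, so the integral in (7) equals

$$
\frac1{4r^2}\int\big(g(y)-g(y')\big)\big(|y|^2-|y'|^2\big)\,\mathrm d\mu.
$$

By rotation invariance and Anderson's theorem, $g(y)$ is a non-decreasing function of $|y|$. The integrand is thus non-negative.

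**Step 3: Proof of (7) under H2(b).** Gaussian and Student densities have $f^{-1/q}$ convex. By Borell's theorem, the sets $\mathsf K_v=\{y:p(y,r)\ge v\}$ are convex. For $v>0$ they are also compact and symmetric. Moreover,

$$
g=M-M(M-1)\int_0^1(1-v)^{M-2}\,\mathbf 1_{\mathsf K_v}\,\mathrm dv,
$$

where the second term is absent if $M=1$.

Write $f=\mathbb E\gamma_A$, where $\gamma_a$ is the density of $\mathcal N(0,a^2I)$ and $A>0$ is random. In the Gaussian case $A$ is constant. Then $\mu=\mathbb E\mu_{A,A'}$, where $A'$ is an independent copy of $A$ and

$$
\mu_{a,b}(\mathrm dy,\mathrm dw)=\gamma_a(y)\gamma_b(y-w)\,\mathrm dy\,\omega(\mathrm dw).
$$

Put $\theta=a^2/(a^2+b^2)$. Under $\mu_{a,b}$, the conditional law of $y$ given $w$ is $\mathcal N\big(\theta w,\frac{a^2b^2}{a^2+b^2}I\big)$. We claim that

$$
\int g(y)\,(y-\theta w)\cdot\nu(w)\,\mathrm d\mu_{a,b}\ge0. \tag{8}
$$

The constant term of $g$ contributes zero. For $\mathsf K=\mathsf K_v$ and independent standard Gaussian vectors $Z,Z'$, consider

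$$
\Psi(\lambda)=\mathbb P\big(aZ\in\mathsf K,\ \|\lambda aZ-bZ'\|\le r_\lambda\big),\qquad r_\lambda=r\sqrt{\frac{\lambda^2a^2+b^2}{a^2+b^2}}.
$$

The second event says that the standard vector $(\lambda aZ-bZ')/\sqrt{\lambda^2a^2+b^2}$ lies in a symmetric convex set that does not depend on $\lambda$. The correlation of this vector with $Z$ increases with $\lambda>0$. Royen's theorem gives $\Psi'(1)\ge0$.

On the other hand, $\Psi(\lambda)=\int_{\mathsf K}\gamma_a(y)\,p_b(\lambda y,r_\lambda)\,\mathrm dy$, where $p_b$ is defined like $p$ with $\gamma_b$ in place of $f$. The derivative of $r_\lambda$ at $\lambda=1$ is $\theta r$. By (6),

$$
\Psi'(1)=-\int\mathbf 1_{\mathsf K}(y)\,(y-\theta w)\cdot\nu(w)\,\mathrm d\mu_{a,b}.
$$

Integrating over $v$ proves (8).

Let $\mathcal I(a,b)=\int g\,\mathrm d\mu_{a,b}$. By (8), the integral in (7) is at least

$$
\mathbb E\big[(\theta-\tfrac12)\,\mathcal I(A,A')\big]=\tfrac12\,\mathbb E\big[(\theta-\tfrac12)\{\mathcal I(A,A')-\mathcal I(A',A)\}\big],
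$$

where now $\theta=A^2/(A^2+A'^2)$. Exchanging $a$ and $b$ changes the conditional mean of $y$ from $\theta w$ to $(1-\theta)w$. It leaves the conditional covariance and the marginal of $w$ unchanged. Anderson's theorem, applied to each $\mathsf K_v$, gives $\mathcal I(a,b)\ge\mathcal I(b,a)$ whenever $\theta\ge1/2$. The last expectation is therefore non-negative, which proves (7).

**Step 4: The second inequality in (5).** This is a Neyman–Pearson argument along rays. The density of $\log R$ is proportional to $e^{qt-V(e^t)}$, which is log-concave. The right derivative of $J_R$ at $u$ is the right logarithmic derivative of that density at its $u$-quantile. So $J_R$, extended by $J_R(0)=0$, is concave on $[0,1)$.

Write $\varepsilon=R\Theta$, with $\Theta$ uniform on the sphere and independent of $R$. For a unit vector $e$, Anderson's theorem shows that $h(te)$ is non-increasing in $t\ge0$, and it tends to zero. Hence $\eta_e(\mathrm dt)=-\partial_th(te)\,\mathrm dt$ is a positive measure of mass at most one. We have

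$$
\mathbb Eh(Re)=\int F_R(t)\,\eta_e(\mathrm dt),\qquad -\mathbb E[Re\cdot\nabla h(Re)]=\int J_R(F_R(t))\,\eta_e(\mathrm dt).
$$

Average over $e=\Theta$, place the missing mass at $t=0$, and apply Jensen's inequality. This completes the proof of (5). ∎

**Proof of Corollary 3.3.** Divide all scores by $\sigma(x)$. The test score has the law of $D_M$, and the calibration scores are at least $D_M^{(k)}/\kappa$ for independent copies $D_M^{(k)}$. Let $D_{(\ell)}$ be the $\ell$-th smallest of these $n$ copies. Then

$$
c_M(x)\ge\mathbb EF_M(D_{(\ell)}/\kappa),\qquad \mathbb EF_M(D_{(\ell)})=\frac{\ell}{n+1}\ge1-\alpha. \tag{$*$}
$$

In the model with varying covariance, the squared score at $X_k$ can be written as $\min_i(Z_0-Z_i)^\top\Sigma(X_k)(Z_0-Z_i)$, with independent standard Gaussian vectors $Z_i$. This is monotone in $\Sigma(X_k)$. So $(*)$ holds there too, with $D_M$ defined by the noise $\mathcal N(0,\Sigma(x))$.

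Integrating $1/J_R\le2/J_{D_M}$ between $F_M(r/\kappa)$ and $F_M(r)$ gives

$$
F_M(r/\kappa)\ge\beta(F_M(r)),\qquad \beta(u)=F_R\big(\kappa^{-2}F_R^{-1}(u)\big).
$$

If $\pi$ is the density of $\log R$, then $\beta'(u)=\pi(t-2\log\kappa)/\pi(t)$ at $t=\log F_R^{-1}(u)$. This is non-decreasing in $u$, because $\pi$ is log-concave. So $\beta$ is increasing and convex, and $(*)$ with Jensen's inequality gives $c_M(x)\ge\beta(1-\alpha)$. ∎

### A.4 Proof of Theorem 3.4

**Step 1: The limit at fixed $M$.** We use the standard normal approximation for distances in high dimension (compare Newman and Rinott, 1985). The vector $(|\varepsilon_0-\varepsilon_i|^2)_{1\le i\le M}$ is a sum of $q$ i.i.d. vectors whose entries have mean $2$, variance $8$ and pairwise covariance $2$. The central limit theorem and the delta method give

$$
\sqrt{2q}\,\log\big(D_M/\sqrt{2q}\big)\Longrightarrow\Lambda_M.
$$

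The invariance and continuity properties of Section 2 now give $c_M\to\bar c_M$.

**Step 2: Monotonicity in $M$.** Let $H=-\log(1-\Phi)$, where $\Phi$ is the standard normal distribution function. The function $1/H'(z)=\int_0^\infty e^{-zv-v^2/2}\,\mathrm dv$ is strictly log-convex. Hence

$$
\frac{H(z)}{H'(z)}=\int_0^\infty\frac{H'(z-v)}{H'(z)}\,\mathrm dv
$$

is strictly increasing. The $u$-quantile $z_M$ of $\min_{i\le M}G_i$ solves $MH(z_M)=-\log(1-u)$, so it decreases strictly with $M$. The density at this quantile equals $-(1-u)\log(1-u)\,H'(z_M)/H(z_M)$, which therefore increases strictly with $M$.

Adding $G_0/2$ preserves this property. We give the strict form of the argument of Lewis and Thompson (1981). Let $L_M=\frac{\sqrt3}2\min_{i\le M}G_i$. Given $u$, choose $z$ and $d$ with

$$
\mathbb P(\Lambda_{M+1}\le z)=\mathbb P(\Lambda_M+d\le z)=u,
$$

and put $\delta(y)=\mathbb P(L_{M+1}\le y)-\mathbb P(L_M+d\le y)$. We have just shown that $\delta'>0$ at every zero of $\delta$, so $\delta$ has at most one zero.

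Let $\gamma$ be the density of $G_0/2$. Since $(\delta*\gamma)(z)=0$, the function $\delta$ has a zero $y_0$, and $\delta(y)$ has the sign of $y-y_0$. Using $\gamma'(v)=-4v\gamma(v)$ and $(\delta*\gamma)(z)=0$ again,

$$
(\delta*\gamma)'(z)=4\int\delta(y)(y-y_0)\,\gamma(z-y)\,\mathrm dy>0.
$$

This says that $J_{e^{\Lambda_{M+1}}}(u)>J_{e^{\Lambda_M}}(u)$. Part (a) follows from Lemma 2.1(i)–(ii).

**Step 3: Sharpness.** As $M\to\infty$, $L_M$ minus its median tends to zero in probability. Hence $\bar c_M\to c[e^{G/2},e^s]=c[e^G,e^{2s}]$.

Let $0<a<2$. Since $\sqrt{2q}\log(R/\sqrt q)\Rightarrow G$, we have $c[R,\sigma^a]\to c[e^{G/a},e^s]$ as $q\to\infty$. By Lemma 2.1(ii), this limit has strictly smaller variance than $c[e^{G/2},e^s]$. So $c_M\preceq c[R,\sigma^a]$ fails if we choose $M$ large and then $q$ large. This proves (b).

**Step 4: The limit at fixed $q$.** For any density and any norm, Lebesgue's differentiation theorem gives

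$$
\mathbb P\big(M\operatorname{vol}(\mathrm B)D_M^q>t\big)\longrightarrow\mathbb Ee^{-tf(\varepsilon)}.
$$

This is the classical limit law of the nearest-neighbour distance (Biau and Devroye, 2015). Hence

$$
\lim_{M\to\infty}c_M=c[D_\infty,\sigma],\qquad D_\infty=\big(E/f(\varepsilon)\big)^{1/q}, \tag{9}
$$

where $E$ is standard exponential and independent of $\varepsilon$. For Gaussian noise with any covariance, $q\log D_\infty$ equals $\log E+\chi_q^2/2$ plus a constant. After centring, $\sqrt{2q}\log D_\infty\Rightarrow G$ as $q\to\infty$. This proves (c). ∎

### A.5 Proof of Theorem 3.5

**(a)** We use a contraction argument, in the spirit of Kneser's (1951) inequality for parallel volumes. Let $\Omega_r$ be the set of $(y_0,\dots,y_M)$ such that $d:=\|y_0-y_1\|\le r$ and $\|y_0-y_j\|>d$ for all $j\ge2$. Ties have probability zero, so

$$
F_M(r)=M\int_{\Omega_r}\prod_{i=0}^Mf(y_i)\,\mathrm dy.
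$$

Consider the linear map that divides $y_0-y_1$ by $\kappa$ and fixes $y_0+y_1$ and $y_2,\dots,y_M$. Its determinant is $\kappa^{-q}$. By log-concavity, it does not decrease $f(y_0)f(y_1)$.

The map moves $y_0$ by $d(1-1/\kappa)/2$. The new distances from $y_0$ to $y_2,\dots,y_M$ thus exceed $d(1+1/\kappa)/2\ge d/\kappa$. So the map sends $\Omega_r$ into $\Omega_{r/\kappa}$, and

$$
F_M(r/\kappa)\ge\kappa^{-q}F_M(r).
$$

The bound follows from $(*)$, whose proof did not use H2.

For sharpness, let $\varepsilon$ be uniform on a convex body. Let $\sigma(X)=1$ almost surely and $\sigma(x)=\kappa$. By (9),

$$
\lim_{M\to\infty}c_M(x)=\mathbb E\big[1-\exp(-\kappa^{-q}E_{(\ell)})\big]\le\kappa^{-q}\,\mathbb EE_{(\ell)},
$$

where $E_{(\ell)}$ is the $\ell$-th smallest of $n$ independent standard exponential variables. Giving $x$ a small positive probability changes this limit by arbitrarily little.

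**(b)** The variable $D_1=|\varepsilon_0-\varepsilon_1|$ has a log-concave density. So $-\log\mathbb P(D_1>r)$ is convex in $r$ and vanishes at zero. By Hölder's inequality, $-\log\mathbb P(D_\infty>r)=-\log\mathbb Ee^{-rf(\varepsilon)}$ is concave in $r$, and it also vanishes at zero. Comparing each derivative with the slope of the chord from the origin gives

$$
J_{D_\infty}(u)\le-(1-u)\log(1-u)\le J_{D_1}(u).
$$

Lemma 2.1(i) and (9) complete the proof. ∎
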